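# A Short Proof of the Throughput and Service Cost Guarantees for Unreliable Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits data gathering in a sensor network with lossy links, where each gateway pays a fixed fee $C_f$ for a data quota and a penalty $C_p$ per further quota of data. For link reliabilities in $[p,(1+\delta)p]\subseteq(0,1]$ and sensors within $h$ hops of a gateway, Xu, Liang, Jia and Xu stated that an $O(|V||E|^2)$-time algorithm attains a $(1+\delta)^{-h}$ fraction of the maximum throughput, at no more than $1+C_p/C_f$ times the cost of a cheapest maximum-throughput solution. We first prove this theorem, with linear running time, by one breadth-first search and two chains of inequalities. The proof uses no load balancing, edge swapping or case analysis. We then show that, when non-uniform reliabilities are allowed, the discarded steps do not improve the worst-case cost ratio.

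**Categories and Subject Descriptors:** C.2.2 [Computer-Communication Networks]: Network Protocols; F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms and Problems

**Keywords:** Unreliable links, minimum-hop forest, approximation algorithm

## 1. INTRODUCTION

This paper concerns a sensor network that relays its readings over unreliable links to $K$ gateways, which pay a carrier to forward them to a distant center. The goal is to deliver as much data as possible and, subject to that, to pay as little as possible. Xu, Liang, Jia and Xu [1] introduced the problem. Their main result, Theorem 4 of [1], is the guarantee quoted in the abstract, and their Theorem 2 is its uniform case $\delta=0$. Their algorithm `Impro_Alg` has three stages. It computes breadth-first layers, builds a load-balanced forest layer by layer following [4], and swaps edges under a rule with five cases. The proofs are omitted from [1].

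The closest earlier analysis of this cost function comes from extensible bin packing [5], which corresponds to $C_p=C_f$ with items of fixed size. Sagnol and Schmidt genannt Waldschmidt [6, Propositions 2.2–2.4] show that every assignment there is a 2-approximation. They compute the fractional optimum and use an exchange argument to show that filling a single bin is the worst assignment. Such ratios are known to transfer to other penalty rates (see [7] and [6, Section 1]). The idea that total volume alone controls the cost thus belongs to that literature. The use of breadth-first layers for throughput is due to [1].

What we add is the observation that these two ideas already give the whole theorem. This simplifies the argument in two ways. (i) The second and third stages of `Impro_Alg` disappear, together with the need to check their correctness and bound their running time. (ii) The cost is compared directly with that of an optimal forest, so the fractional optimum, the exchange argument and the transfer between rates are also unnecessary. The proof in Section 3 relies on nothing beyond breadth-first search.

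There is also a journal version [2] of [1], and a related thesis [3]. Their full texts were not available to us, so our comparison is with the construction in [1] and the argument in [6].

## 2. PRELIMINARIES

### 2.1 System model

The model is that of [1]. A network $G=(V\cup GW,E)$ has a set $V$ of sensors and a set $GW=\{g_1,\dots,g_K\}$ of gateways. Each link $e$ joins a sensor to a sensor or a gateway, and has a reliability $p_e$. Every sensor has a path to a gateway, as otherwise no solution exists. Let $d(v)$ be the least number of hops from sensor $v$ to a gateway, and let $h=\max_v d(v)$.

A *routing forest* $F$ consists of $K$ node-disjoint trees $T_1,\dots,T_K$ in $G$ that cover $V$, with $T_i$ rooted at $g_i$. It is specified by giving the parent of each sensor. Let $p_F(v)$ be the product of the reliabilities on the path in $F$ from $v$ to its root. Each sensor produces data at rate $r$ for a period $\tau$. The *load* of $g_i$ and the *throughput* of $F$ are

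$$L_i(F)=\tau r\sum_{v\in V\cap T_i}p_F(v),\qquad D(F)=\sum_{i=1}^K L_i(F). \tag{1}$$

Each gateway pays $C_f>0$ for a quota $Q>0$, and $c_p>0$ per unit of data above it. Put $C_p=c_pQ$ and $x^+=\max\{x,0\}$. The *service cost* of $F$ is

$$C(F)=KC_f+c_p\sum_{i=1}^K\bigl(L_i(F)-Q\bigr)^+. \tag{2}$$

The further assumption $C_p>C_f$ of [1] is not needed.

### 2.2 Problem definition

The problem of *maximizing network throughput with minimal service cost* (MTMC) asks for a cheapest routing forest among those of maximum throughput. Fix such a forest $F^*$. The *maximum throughput* is $D(F^*)$, and the *minimum service cost* is $C(F^*)$.

## 3. ALGORITHM FOR UNIFORM AND NON-UNIFORM LINK RELIABILITY

Call a routing forest *minimum-hop* if every sensor $v$ has depth $d(v)$ in it. A breadth-first search from all gateways at once produces such a forest.

**Algorithm 1** `Min_Hop`

**Input:** $G=(V\cup GW,E)$

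**Output:** A minimum-hop routing forest $F$

1. Mark every gateway that has a link as discovered, and put it in a queue.
2. Run breadth-first search from this queue, breaking ties arbitrarily.
3. **Return** the forest in which the parent of each sensor is the node that discovered it.

**THEOREM 1.** *Let all link reliabilities lie in $[p,(1+\delta)p]$, where $p>0$ and $0\le\delta\le 1/p-1$. Algorithm* `Min_Hop` *returns a routing forest $F$ with*

$$D(F)\ge\frac{D(F^*)}{(1+\delta)^h}\qquad\text{and}\qquad C(F)\le\Bigl(1+\frac{C_p}{C_f}\Bigr)C(F^*).$$

*It runs in $O(|V|+|E|)$ time, and hence in $O(|V||E|^2)$ time.*

**PROOF.** The running time is that of breadth-first search.

*Throughput.* The path of a sensor $v$ in $F$ has exactly $d(v)$ links, each of reliability at least $p$. Its path in $F^*$ has at least $d(v)$ links, each of reliability at most $(1+\delta)p\le1$. Hence

$$p_{F^*}(v)\le(1+\delta)^{d(v)}p^{d(v)}\le(1+\delta)^h\,p_F(v).$$

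Summing over $v$ and multiplying by $\tau r$ gives the first bound.

*Cost.* By (1) and (2),

$$
\begin{aligned}
C(F)&\le KC_f+c_pD(F) &&\text{since }(L_i(F)-Q)^+\le L_i(F),\\
&\le KC_f+c_pD(F^*) &&\text{since }F^*\text{ has maximum throughput},\\
&\le C(F^*)+KC_p &&\text{since }L_i(F^*)\le (L_i(F^*)-Q)^++Q,\\
&\le \bigl(1+C_p/C_f\bigr)\,C(F^*) &&\text{since }KC_f\le C(F^*).
\end{aligned}
\tag{3}
$$

This is the second bound. □

Theorem 1 contains all three guarantees of Theorem 4 of [1]. With $\delta=0$ the throughput is exactly the maximum, which gives Theorem 2 of [1].

The two approximation bounds use only that $F$ is minimum-hop, so they also hold for the output of `Uniform_Link` and `Impro_Alg` in [1]. Indeed, both algorithms attach each sensor to a node in the preceding breadth-first layer, and each of their swaps replaces that parent by another node in the same layer.

## 4. WORST-CASE PERFORMANCE EVALUATION

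The proof of the main theorem is complete. This section checks what is lost by the simplification.

### 4.1 Effect of load balancing

Let

$$\rho=1+\Bigl(1-\frac1K\Bigr)\frac{C_p}{C_f}.$$

The next bound is the counterpart of the estimate $2\,OPT-1$ in the proof of [6, Proposition 2.4].

**THEOREM 2.** *For arbitrary link reliabilities, every routing forest $F$ satisfies $C(F)\le\rho\,C(F^*)$.*

**PROOF.** If no load in $F$ exceeds $Q$, then $C(F)=KC_f\le C(F^*)$. Otherwise consider (3), which holds for every routing forest. An overloaded gateway leaves a slack of $c_pQ=C_p$ in its first inequality. Thus $C(F)\le C(F^*)+(K-1)C_p\le\rho\,C(F^*)$. □

In particular, the bound applies to the forest of most reliable paths, which [1] builds in algorithm `Simple_Alg` to maximize throughput and offers without a cost guarantee.

**THEOREM 3.** *Fix $K\ge2$, the data plan $(Q,C_f,c_p)$ and $\varepsilon>0$. There is an instance with non-uniform link reliabilities in which every minimum-hop forest costs at least $(\rho-\varepsilon)\,C(F^*)$.*

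**PROOF.** Let $m\ge2$ be an integer and set $\tau r=Q/m$. The sensors form $K$ groups, where group $i$ consists of a relay $w_i$ and $m-1$ *members*. Place the nodes on a line, with transmission range 1:

- $g_1$ and $w_1$ at position 0;
- all members at position 1;
- $w_2,\dots,w_K$ at position 2;
- $g_2,\dots,g_K$ at position 3.

The links from $w_i$ to $g_i$ and to the members of group $i$ have reliability 1. All other links have reliability $1-1/m$.

The links of reliability 1 form a routing forest that loses no data and puts load exactly $Q$ on each gateway. Hence $C(F^*)=KC_f$.

Every member is adjacent to $g_1$ and to no other gateway. A minimum-hop forest $F$ therefore attaches all $K(m-1)$ members directly to $g_1$, so $L_1(F)\ge KQ(1-1/m)^2$. It follows that

$$\frac{C(F)}{C(F^*)}\ge 1+\Bigl(\bigl(1-\tfrac1m\bigr)^2-\frac1K\Bigr)\frac{C_p}{C_f},$$

and the right side tends to $\rho$ as $m\to\infty$. □

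Thus, for each $K\ge2$ and each data plan, `Min_Hop` and `Impro_Alg` have the same worst-case cost ratio $\rho$ over the instances allowed by Theorem 1. Balancing may still help on uniform instances, or on random ones such as those simulated in [1].

### 4.2 Choice of the cost benchmark

The chain (3) uses only that the loads of $F^*$ sum to at least $D(F)$. The factor $1+C_p/C_f$ therefore also holds against any forest that delivers at least as much data as $F$. It even holds against an equal split of $D(F)$ or $D(F^*)$ among the gateways, the kind of lower bound used in the experiments of [1].

The benchmark cannot be the cheapest forest regardless of throughput, because no algorithm could then meet both guarantees. Take one gateway and six sensors, all mutually adjacent, with $p=1/2$, $\delta=0$ and $\tau r=Q$. The throughput guarantee forces a load of $3Q$, which costs $C_f+2C_p$. A single path from the gateway through all the sensors has load below $Q$ and costs $C_f$.

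## 5. CONCLUSION

We proved the main theorem of [1] under its original hypotheses, with the running time reduced from $O(|V||E|^2)$ to $O(|V|+|E|)$. The throughput bound holds for every minimum-hop forest, and the cost bound holds for every routing forest, so one breadth-first search meets both. When non-uniform reliabilities are allowed, a worst-case cost ratio below $\rho$ requires forests that are not minimum-hop.
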